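# Total dual integrality of row family and clique family inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable set polytope of a quasi-line graph is described by clique family inequalities, and the set covering polyhedron of a circular matrix by row family inequalities. We prove that both systems are totally dual integral. This extends the Cunningham–Marsh formula from matchings to stable sets in quasi-line graphs. We also introduce locally interval matrices as a covering counterpart of quasi-line graphs. We determine their structure and show that row family inequalities give a complete and totally dual integral description of their set covering polyhedra.

## 1 Introduction

For a $0,1$ matrix $A$ and an integer vector $c$, the weighted set covering and set packing problems are
$$\min\{c^Tx: Ax\ge \mathbf 1,\ x\in\{0,1\}^n\},\qquad \max\{c^Tx: Ax\le \mathbf 1,\ x\in\{0,1\}^n\}.$$
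The convex hulls of their feasible sets are denoted by $Q^*(A)$ and $P^*(A)$. When $A$ is the node-edge incidence matrix of a graph, both are described by odd set inequalities. These descriptions are moreover *totally dual integral* (TDI): every integer objective has an integer optimal dual solution. For matchings this is the Cunningham–Marsh formula [8], and edge covers satisfy a similar one [14, 15].

On the packing side, the linear description has been extended to *quasi-line graphs*, in which every neighborhood is the union of two cliques. Building on work of Chudnovsky and Seymour [6], Eisenbrand, Oriolo, Stauffer and Ventura [9] proved the Ben Rebea conjecture: nonnegativity, clique and *clique family inequalities* [12] describe the stable set polytope of these graphs.

On the covering side, research has centered on circulant matrices (see, e.g., [3]). Tolomei and Torres [16] looked for a TDI description of the fractional relaxation and were led to their generalized minor inequalities, which have two consecutive coefficients. They asked how far the analogy with quasi-line graphs and clique family inequalities goes. The matching class of inequalities turned out to be the *row family inequalities* [1, 17]. Bianchi, Nasini, Tolomei and Torres [4] showed that these, with the boolean and rank constraints, describe $Q^*(A)$ for every circular matrix.

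Two parts of the picture have been missing. The results in [4, 9] provide only fractional dual solutions, so they do not generalize the min-max formulas of matching theory. Also, circular matrices correspond only to circular interval graphs, and we know of no covering theorem corresponding to the whole class of quasi-line graphs. This paper supplies both parts.

First, we prove that **the Ben Rebea system is TDI for every quasi-line graph** (Theorem 5.2). Second, call a matrix *locally interval* if, for each column, the rows containing it form a matrix with the consecutive ones property. We prove that **for every circular or locally interval matrix, the boolean and row family inequalities describe $Q^*(A)$ and form a TDI system** (Theorem 6.2). For locally interval matrices, the linear description itself is new as far as we know.

Locally interval matrices include all matrices with at most two ones per column, and the circulant matrices $C_n^k$ with $n\ge 2k-1$. For another example, take a simple subcubic graph whose triangles are edge-disjoint, and let the rows be its triangles and its stars of size three. The covers are then the complements of the triangle-free simple 2-matchings, whose polytope was described by Hartvigsen and Li [10].

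Our proofs do not use the linear descriptions in [4, 6, 9]. The main device is to take two integer dual solutions of a totally unimodular subproblem and to split their difference into cycles.

Section 2 fixes notation and collects the properties of a minimal counterexample. Sections 3 and 4 treat circular matrices and compositions of strips, for packing and covering simultaneously. The main theorems are proved in Sections 5 and 6, and Section 7 lists some open questions.

## 2 Notations, definitions and preliminary results

Let $A$ have column set $V$ and no zero row. In the packing case we also exclude zero columns. We identify rows with subsets of $V$ and write $x(S)=\sum_{j\in S}x_j$. The matrix has the *consecutive ones property* (is *circular*) if all its rows are intervals in some linear (cyclic) order of $V$. The *clique matrix* of a graph has one row for every nonempty clique.

Put $\varepsilon=1$ for covering and $\varepsilon=-1$ for packing. The *elementary slacks* are the affine functions
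$$x_j\quad (j\in V),\qquad s_R=\varepsilon\,(x(R)-1)\quad (R\text{ a row}).$$
An *elementary sum* is a sum of elementary slacks. All sums may be empty or have repeated terms. A *solution* is an integer vector at which all elementary slacks are nonnegative. For $c\in\mathbb Z_+^V$, let $\mathrm{opt}$ be the optimal value, and define the *gap*
$$g(x)=\varepsilon\,(c^Tx-\mathrm{opt}).$$

A *family* $F$ is a list of rows, with repetitions allowed, and $d_F(j)$ is the number of its members containing $j$. Let $p\ge2$ and $|F|=p\beta+r$ with $0<r<p$.

In the covering case, assume $d_F\le p+1$ and set $I=\{j:1\le d_F(j)\le p\}$ and $O=\{j:d_F(j)=p+1\}$. The *row family inequality* is
$$r\,x(I)+(r+1)\,x(O)\ge r(\beta+1).\tag{1}$$
It is valid. Indeed, let $t=x(I\cup O)$ for a solution $x$. If $t\ge\beta+1$, then (1) is clear. Otherwise $pt+x(O)\ge|F|$ gives $x(O)\ge r(\beta+1-t)$.

In the packing case, set $I=\{j:d_F(j)\ge p\}$ and $O=\{j:d_F(j)=p-1\}$. The *clique family inequality*, which is valid by [12], is
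$$(p-r)\,x(I)+(p-r-1)\,x(O)\le (p-r)\beta.\tag{2}$$

An affine function is *decomposable* if it is a sum of elementary slacks and slacks of inequalities (1), respectively (2). A decomposition of $g$ is precisely an integer dual solution of value $\mathrm{opt}$. Negative weights are handled by the bounds $x_j\le1$ in the covering case and $x_j\ge0$ in the packing case. Hence, if $g$ is decomposable for all $c\in\mathbb Z_+^V$, the system is TDI and describes the integer polytope. Our proofs only use values of $p$ and $|F|$ bounded by the number of rows plus the number of columns, so the system can be taken to be finite.

We need the min-max formulas of matching theory for multigraphs with loops (two ends at one node) and half-edges (a single end). A matching has at most one edge end at each node, and an edge cover has at least one.

**Theorem 2.1** ([8, 15]; see [14, Chapters 25 and 27]). *Let $w$ be nonnegative integer weights on the edges of a multigraph.*

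*(a) If no node is isolated, there is a list $\mathcal U$ of odd node sets such that each edge $e$ meets at most $w(e)$ of them, and $\sum_{U\in\mathcal U}(|U|+1)/2$ is the minimum weight of an edge cover.*

*(b) There are nonnegative integers $y_v$ and a list $\mathcal U$ of odd node sets with the following properties. For each edge $e$, the sum of $y$ over its ends, plus the number of sets containing two ends of $e$, is at least $w(e)$. The maximum weight of a matching is $\sum_v y_v+\sum_{U\in\mathcal U}(|U|-1)/2$. Each node of a set $U\in\mathcal U$ has two distinct neighbors in $U$, unless $U$ is a single node carrying a loop.*

These versions follow from the usual ones. In (a), treat loops as half-edges, and attach each half-edge to a new node that has a pendant edge of weight zero. In (b), ignore the loops and attach each half-edge to a new pendant node. If $|U|\ge3$ and $v\in U$ has no neighbor in $U\setminus\{u\}$, where $u\in U\setminus\{v\}$, replace $U$ by $U\setminus\{u,v\}$ and increase $y_u$ by one. When this no longer applies, move the value of $y$ from each new node to its neighbor. Finally, discard all singletons and cover the loops by new ones at no cost.

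We shall prove that $g$ is always decomposable in two classes: circular or locally interval matrices for covering, and clique matrices of quasi-line graphs for packing. As in [15], we argue by induction. A *minimal counterexample* is a pair $(A,c)$ in one of these classes, with $c\in\mathbb Z^V_+$ and $g$ not decomposable, that lexicographically minimizes
$$(\text{number of columns},\ \text{number of rows},\ \mathrm{opt},\ \varepsilon\,c(V)).$$
In the packing case the last minimum exists because $c_j\le\mathrm{opt}$.

**Lemma 2.2.** *In a minimal counterexample:*

1. *$c_j>0$ for every column $j$.*
2. *Every column is used by some optimal solution.*
3. *The slack $s_R$ is positive at some optimal solution. In the packing case this holds for every row $R$. In the covering case it holds for every row that meets each minimal cover at most twice.*

*Proof.* If $c_j=0$, delete column $j$ and all rows containing it. This preserves the class and the gap, and a decomposition for the smaller matrix is one for $A$.

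If no optimal solution uses $j$, then $c-\varepsilon e^j$ has the same optimal value, where $e^j$ is the unit vector. Its gap $g'$ is decomposable, and $g=g'+x_j$.

Finally, let $R$ be as in 3 and suppose that it is tight at all optimal solutions. Subtract one from the weights in $R$. Nonoptimal solutions miss the optimum by at least one, and $s_R\le1$ on packings and on minimal covers. So the new optimal value is $\mathrm{opt}-1$. The new gap $g'$ is decomposable, and $g=g'+s_R$. ∎

## 3 Circular matrices

Let $A$ be circular, with columns indexed modulo $n$, and put $\tau=x(V)$. Following [2, 4, 9], let $D$ be the digraph on $\mathbb Z_n$ with an arc $(j-1,j)$ for each column $j$ and an arc $(a,b)$ for each row $(a,b]=\{a+1,\dots,b\}$. We write $s_e$ for the elementary slack of the arc $e$. The *slice* $P_\beta$ consists of the real vectors with nonnegative elementary slacks and $\tau=\beta$.

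**Lemma 3.1.** *Let $\beta\in\mathbb Z$. The slice $P_\beta$ is integral. If it contains an optimal solution, then*
$$g=\lambda(\tau-\beta)+\sum_e y_es_e\tag{3}$$
*for some integers $\lambda$ and $y_e\ge0$. If it is empty, then the slacks along some cycle of $D$ add up to an affine function of $\tau$ that is negative at $\beta$.*

*Proof.* Use the partial sums $x_1+\dots+x_i$ as variables. For fixed $\tau$, each constraint bounds the difference of the variables at the ends of its arc. The claims follow from total unimodularity and from the negative cycle criterion for difference constraints. ∎

**Theorem 3.2.** *Let $A$ be circular, with no row containing another, and let $c$ be a positive integer vector. If every elementary slack is positive at some optimal solution, then $g$ is decomposable.*

*Proof.* No row equals $V$, as it would be the only row and tight at every optimal solution. By convexity and Lemma 3.1, the values of $\tau$ at optimal solutions are consecutive integers. If they include $\beta-1,\beta,\beta+1$, then evaluating (3) in the two outer slices gives $\lambda=0$, and we are done. Two cases remain.

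*Case 1: there is one value $\beta$.* Every slack occurring in (3) vanishes at all optimal solutions, so $y=0$. Thus $g$ is a positive integer multiple of $\varepsilon(\tau-\beta)$, and $P_{\beta-\varepsilon}$ is empty. Lemma 3.1 gives an identity
$$\sum_{R\in F}s_R+x(J)=\varepsilon\,(p\tau-|F|)$$
for some $J\subseteq V$. The right-hand side is nonnegative at $\beta$ and negative at $\beta-\varepsilon$, so $p\ge1$. If $p=1$, then $|F|=\beta$ and we are done. Let $p\ge2$.

For covering, we have $d_F\le p$ and $|F|>p(\beta-1)$. Delete members of $F$ until $|F|=p(\beta-1)+1$. Then (1) reads $x(I)\ge\beta$. For packing, we have $d_F\ge p$ and $|F|<p(\beta+1)$. Repeat members of $F$ until $|F|=p(\beta+1)-1$. Then (2) reads $\tau\le\beta$. In both cases $\varepsilon(\tau-\beta)$ is decomposable.

*Case 2: there are two values $\beta$ and $\beta+1$.* Write
$$g=\lambda(\tau-\beta)+\sum_e y_es_e=\lambda'(\tau-\beta-1)+\sum_e y'_es_e .$$
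Call an arc *low* if $y_e>0$ and *high* if $y'_e>0$. Low slacks vanish at the optimal solutions in $P_\beta$, and high slacks vanish at those in $P_{\beta+1}$. By hypothesis, no arc is both low and high.

The function $\sum_e(y_e-y'_e)s_e$ depends only on $\tau$. Therefore $y-y'$, with its row entries multiplied by $\varepsilon$, is an integer circulation in $D$. Split it into simple cycles that traverse positive arcs forwards and negative arcs backwards.

For such a cycle $\Gamma$, let $S$ and $S'$ be the sums of its low and its high slacks. Then $S-S'=\ell(\tau)=p\tau-q$, where $p$ is the winding number of $\Gamma$, and $q$ is its number of forward rows minus its number of backward rows. Define
$$g_\Gamma=S-\ell(\beta+1)(\tau-\beta)=S'-\ell(\beta)(\tau-\beta-1).\tag{4}$$
The functions $g$ and $\sum_\Gamma g_\Gamma$ agree on the hyperplanes $\tau=\beta$ and $\tau=\beta+1$, so they are equal. It suffices to decompose each $g_\Gamma$.

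Evaluating $S-S'$ at optimal solutions gives $\ell(\beta)\le0\le\ell(\beta+1)$. If either value is zero, $g_\Gamma$ is an elementary sum by (4). Otherwise $p\ge2$ and $q=p\beta+r$ with $0<r<p$. In particular, $\Gamma$ has a forward row.

We claim that it has no backward row. If it has one, it contains a forward row $R=(a,b]$, followed by a path of column arcs, followed by a backward row $R'=(a',b']$. Lift this part of $\Gamma$ to $\mathbb Z$. The column path runs in one direction. As neither row contains the other, one of the following holds.

- $b<b'$ and $a<a'$. The columns of the path are low, and $x(R)+x((b,b'])=x((a,a'])+x(R')$. So $x(R)\ge x(R')$ at the optimal solutions in $P_\beta$. For covering $R$ is low, and for packing $R'$ is low. In either case both rows are tight at these solutions.
- $b'<b$ and $a'<a$. The columns of the path are high, so $x(R')\ge x(R)$ at the optimal solutions in $P_{\beta+1}$. For covering $R'$ is high, and for packing $R$ is high. Again both rows are tight at these solutions.

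One of $R,R'$ is low and the other is high. Hence one of them is tight at all optimal solutions, which is a contradiction.

Let $F$ be the set of rows of $\Gamma$. Then $|F|=q$. Moreover, $d_F$ equals $p-1$ on the forward columns, $p+1$ on the backward columns, and $p$ elsewhere. For covering, $S'=x(O)$, and $g_\Gamma=x(O)+r(\tau-\beta-1)$ is the slack of (1). For packing, $S=x(O)$, and $g_\Gamma=x(O)-(p-r)(\tau-\beta)$ is the slack of (2). ∎

## 4 Compositions of strips

A *strip* is a linearly ordered set $X$ of columns, covered by a sequence of nonempty intervals
$$E_0,R_1,\dots,R_m,E_1\tag{5}$$
whose first elements are nondecreasing and whose last elements are nondecreasing. The $R_i$ are its *inner rows*, and $E_0,E_1$ are its *ends*. In the packing case we require each end to be contained in an inner row. We write $Y_i=x(E_i)$.

A *composition* is a matrix whose columns are partitioned into strips and *edge columns*. Its rows are the inner rows of the strips and further rows called *hubs*. Each end is assigned to one hub, and each edge column to one or two hubs. Each hub is the disjoint union of the ends and edge columns assigned to it.

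A *parity cut* is an affine function $\Phi$ with integer coefficients such that $2\Phi+1$ is an elementary sum. Parity cuts are nonnegative at all solutions.

**Lemma 4.1.** *Let $A$ be a composition, possibly with additional rows made of edge columns, such that every edge column lies in at most three rows. Then every parity cut is decomposable.*

*Proof.* By removing repeated terms in pairs, we can write a parity cut as an elementary sum plus a parity cut $\Phi$ with
$$2\Phi+1=\sum_{R\in F}s_R+x(J),$$
where $F$ is a set of rows and $J\subseteq V$. Choose $|F|$ as small as possible. By integrality, $|F|$ is odd and $J=\{j:d_F(j)\text{ is odd}\}$. If $d_F\le3$, then $\Phi$ is the slack of (1) or (2) with $p=2$.

Otherwise some strip has a column $j$ with $d_F(j)\ge4$. Take the first one. Order the members of $F$ containing $j$ as in (5), with hubs represented by their ends. Let $R$ and $R'$ be the third and the fourth, so that $R$ is an inner row. Every column of $R\setminus R'$ precedes $j$ and lies in the first three members, so it has degree exactly three. Thus $R\setminus R'\subseteq J$. Now
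$$s_R+s_{R'}+x(R\setminus R')=2s+x(R'\setminus R),$$
where $s=s_R$ for covering and $s=s_{R'}$ for packing. This allows us to remove $R$ and $R'$ from $F$, a contradiction. ∎

For a strip $X$, let $P_X\subseteq\mathbb R^X$ be the polyhedron defined by its columns and inner rows. Its matrix is totally unimodular. Hence an integer affine function with minimum zero on $P_X$ is an elementary sum.

**Lemma 4.2.** *Let $(L,L')$ be $(Y_0,Y_1)$ or $(1,Y_0+Y_1)$. Let $z\ge0$ be an integer and $h$ an integer affine function on $\mathbb R^X$. Suppose that $h-z\varepsilon L$ and $h-z\varepsilon L'$ are nonnegative on $P_X$ and have a common zero $x^\circ\in P_X$. Then*
$$h=\Psi_1+\dots+\Psi_z+(\text{an elementary sum}),$$
*where all the functions $\Psi_k-\varepsilon L$ and $\Psi_k-\varepsilon L'$ are elementary sums.*

*Proof.* Write $h-z\varepsilon L=\sum y_es_e$ and $h-z\varepsilon L'=\sum y'_es_e$ as elementary sums. We may assume $z\ge1$. Then
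$$\sum_e(y_e-y_e')s_e=z\varepsilon(L'-L).$$
Represent every column, inner row and end by an arc joining the two gaps of $X$ that bound it. The linear part of this identity is then an integer circulation, with value $\pm z$ on each of the two end arcs. Split it into simple cycles respecting its signs. Equally many cycles use only $E_0$ and only $E_1$, so the cycles can be put into $z$ groups, each using both end arcs exactly once.

Let $S_k$ and $S'_k$ be the sums of the slacks in group $k$ that come from $y$ and from $y'$. Then $S_k-S'_k-\varepsilon(L'-L)$ is constant. At $x^\circ$ all these slacks vanish and $L=L'$, so the constant is zero. Take $\Psi_k=\varepsilon L+S_k=\varepsilon L'+S'_k$. ∎

Strips were replaced by small graphs in [6, 13]. Lemma 4.2 allows us to carry integer dual solutions back through such a replacement.

**Theorem 4.3.** *For a composition and any $c\in\mathbb Z^V_+$, the gap is a sum of elementary slacks and parity cuts.*

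*Proof.* Consider a strip $X$ whose ends are assigned to the hubs $H_0,H_1$, and let $T\subseteq\{0,1\}$. For covering, let $f_T$ be the minimum weight of a subset of $X$ that meets all inner rows and each $E_i$ with $i\in T$. For packing, let $f_T$ be the maximum weight of a subset that meets each inner row at most once and avoids each $E_i$ with $i\notin T$. Put
$$\delta_T=f_T-f_\emptyset,\qquad \Delta=\delta_{01}-\delta_0-\delta_1 .$$
Call $X$ *even* if $\varepsilon\Delta\le0$ and *odd* otherwise.

Build a multigraph whose nodes are the hubs and one new node $t_X$ for each odd strip. Each edge column becomes an edge or a half-edge of the same weight. Each strip contributes the following edges, all of nonnegative weight.

| Strip | Edges and weights ($i=0,1$) | $\kappa_X$ | $(L,L')$ |
|---|---|---|---|
| even | half-edge at $H_i$: $\delta_i$; edge $H_0H_1$: $\delta_{01}$ | $f_\emptyset$ | $(Y_0,Y_1)$ |
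| odd, covering | edge $t_XH_i$: $\delta_i+\Delta$; half-edge at $t_X$: $\Delta$ | $f_\emptyset-\Delta$ | $(1,Y_0+Y_1)$ |
| odd, packing | edge $t_XH_i$: $\delta_i$; half-edge at $H_1$: $\delta_{01}-\delta_0$ | $f_\emptyset$ | $(1,Y_0+Y_1)$ |

Let $b$ be $\sum_X\kappa_X$ plus the optimal weight of an edge cover (a matching). If an edge cover (a matching) uses edges of $X$ at exactly the ends indexed by $T$, then its weight on the edges of $X$, plus $\kappa_X$, is at least (at most) $f_T$. Hence $\varepsilon\,\mathrm{opt}\le\varepsilon b$. We shall write $\varepsilon(c^Tx-b)$ as a sum of elementary slacks and parity cuts, which also proves that $b=\mathrm{opt}$.

Apply Theorem 2.1. Say that $U\in\mathcal U$ *spans* $X$ if $X$ is even and $H_0,H_1\in U$, or if $X$ is odd and $t_X\in U$. For a given strip, let $z$ be the number of sets spanning it, and write $c_Xx=\sum_{j\in X}c_jx_j$.

*Covering.* Let $z_i$ count the sets that contain $H_i$ and do not span $X$, and put
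$$h_X=c_Xx-\kappa_X-z_0Y_0-z_1Y_1 .$$
For an even strip, $z_i+z\le\delta_i$ and $z_0+z_1+z\le\delta_{01}$. For an odd strip, $z\le\Delta$ and $z_i+z\le\delta_i+\Delta$. In the odd case we raise both $z_i$ until equality holds, which only subtracts column slacks from $h_X$. Note that $\kappa_X\ge0$, because $f_{01}\le f_0+f_1$.

By these inequalities, each of $h_X-zL$ and $h_X-zL'$ has the form $c_Xx-\varphi(Y_0,Y_1)$, where $\varphi=\mu+\lambda_0Y_0+\lambda_1Y_1$ satisfies
$$\mu\ge0,\qquad 0\le\lambda_i\le\max\{\delta_i,\delta_i+\Delta\},\qquad \varphi\le f\ \text{ on }\{0,1\}^2 .$$
A column of $E_i$ has weight at least $f_i-f_\emptyset=\delta_i$, and at least $f_{01}-f_{1-i}=\delta_i+\Delta$. A column in both ends lies in all inner rows, so its weight is at least $f_{01}\ge\lambda_0+\lambda_1$. Hence $c_Xx-\varphi$ is nondecreasing in each variable.

Within one end, the sets of inner rows covered by the columns are nested. So a minimal cover of the inner rows has $Y_0,Y_1\le1$, and it follows that $c_Xx-\varphi\ge0$ on $P_X$. A set attaining $f_\emptyset$ (even case) or $f_0$ (odd case) is a common zero of the two functions.

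Lemma 4.2 now provides one function $\Psi_{X,U}$ for each $U$ spanning $X$. Let $M_U$ be the sum of the variables of the edge columns meeting $U$, plus the functions $Y_i$ with $H_i\in U$ of the strips not spanned by $U$. Put
$$\Phi_U=M_U+\sum_{X\text{ spanned by }U}\Psi_{X,U}-\frac{|U|+1}{2}.$$
Then $c^Tx-b-\sum_U\Phi_U$ is an elementary sum. Each $2\Psi_{X,U}$ equals $L+L'$ plus an elementary sum, and the constant term of $L+L'$ accounts for the node $t_X$. Therefore $2\Phi_U+1$ is the sum of $s_H$ over the hubs $H\in U$, plus an elementary sum. So $\Phi_U$ is a parity cut.

*Packing.* By Theorem 2.1(b), a set spanning $X$ contains $H_0$ and $H_1$. Let $y_0,y_1,y_t$ be the values of $y$ at $H_0,H_1,t_X$, with $y_t=0$ for an even strip. Put
$$h_X=f_\emptyset+y_t+y_0Y_0+y_1Y_1-c_Xx .$$
For an even strip, $y_i\ge\delta_i$ and $y_0+y_1+z\ge\delta_{01}$. For an odd strip, $y_i+y_t+z\ge\delta_i$ and $y_1\ge\delta_{01}-\delta_0$. In the odd case we lower the coefficient $y_0$ in $h_X$ to $\delta_0-y_t-z$, which again only subtracts column slacks.

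Checking the four values of $(Y_0,Y_1)$ shows that $h_X+zL$ and $h_X+zL'$ are nonnegative on $P_X$. In the even case, a set attaining $f_\emptyset$ is a common zero. In the odd case $\delta_0\ge-\Delta>0$, so a set attaining $f_0$ has $(Y_0,Y_1)=(1,0)$ and is a common zero.

Take the functions $\Psi_{X,U}$ from Lemma 4.2. Let $M_U$ now be the sum of the variables of the edge columns with two ends in $U$, and put
$$\Phi_U=\frac{|U|-1}{2}-M_U+\sum_{X\text{ spanned by }U}\Psi_{X,U}.$$
Then $b-c^Tx-\sum_U\Phi_U$ equals $\sum_Hy_Hs_H$ plus an elementary sum. Each $2\Psi_{X,U}$ equals $-(L+L')$ plus an elementary sum. As before, $2\Phi_U+1$ is the sum of $s_H$ over the hubs $H\in U$, plus an elementary sum. ∎

## 5 The stable set polytope of quasi-line graphs

In a *circular (linear) interval graph*, the vertices are points on a circle (line), and two are adjacent if they lie in a common member of a given set of intervals.

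A *composition of linear interval strips* is obtained from disjoint linear interval graphs, each with an initial and a final clique as its ends. The ends are partitioned into groups, and the union of each group is made a clique.

Two disjoint cliques $K_1,K_2$ form a *nonlinear homogeneous pair* if their union contains an induced 4-cycle and, for $i=1,2$, each vertex outside their union is adjacent to all or none of $K_i$.

**Theorem 5.1** ([6]; see [5, Section 3]). *A connected quasi-line graph with no clique cutset and no nonlinear homogeneous pair is a circular interval graph or a composition of linear interval strips.*

**Theorem 5.2.** *For every quasi-line graph $G$, the system of nonnegativity, clique and clique family inequalities is TDI. For every $c\in\mathbb Z^V_+$, the maximum weight $\alpha_c(G)$ of a stable set equals the minimum of $b_1+\dots+b_k$ over all lists of clique and clique family inequalities $a_i^Tx\le b_i$ with $a_1+\dots+a_k\ge c$.*

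*Proof.* Take a minimal counterexample. We first adapt reductions from [7] and [9] to show that Theorem 5.1 applies.

Suppose that $G$ is the union of two smaller induced subgraphs $G_1,G_2$ that intersect in a possibly empty clique $K$. By Lemma 2.2, some optimal stable set avoids $K$. So $\alpha_c(G)=\alpha_c(G_1-K)+\alpha_c(G_2-K)$. Let $c^i$ agree with $c$ on $G_i-K$, and for $v\in K$ put
$$c^i_v=\alpha_c(G_i-K)-\alpha_c(G_i-N[v])\ge0,$$
where $N[v]$ is the closed neighborhood of $v$. Then $\alpha_{c^i}(G_i)=\alpha_c(G_i-K)$ and $c\le c^1+c^2$. Thus $g$ is the sum of two decomposable gaps and some column slacks, a contradiction.

Suppose that $K_1,K_2$ is a nonlinear homogeneous pair. Choose $a,a'\in K_1$ and $b,b'\in K_2$ such that $ab,a'b'$ are edges and $ab',a'b$ are not. The lighter of these edges weighs at most as much as the heavier of these nonedges. By homogeneity, deleting it preserves $\alpha_c(G)$.

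The deletion also leaves a quasi-line graph. To see this, take $v$ to be $a$, $b$, or a vertex outside $K_1\cup K_2$ adjacent to both cliques. Its neighborhood contains a nonadjacent pair with one vertex in each $K_i$. So its neighbors outside $K_1\cup K_2$ are covered by two cliques $C_1,C_2$, with $C_i$ completely adjacent to $K_i$. The sets $C_i\cup K_i$ are still cliques after the deletion. They cover the neighborhood of $v$, and for $v=a$ or $v=b$ they cover that of every vertex of $K_1$ or $K_2$, respectively. No other neighborhood is affected. The new graph has fewer cliques, all of them cliques of $G$, which contradicts minimality.

If $G$ is a circular interval graph, add singletons to its defining intervals and keep the maximal ones. These cliques form a circular matrix whose solutions are the stable sets. By Lemma 2.2 and Theorem 3.2, $g$ is decomposable.

Otherwise $G$ is a composition of linear interval strips. Take the maximal cliques of the strips as inner rows, and the nonempty unions of the groups as hubs. Replace an empty end by the first or last vertex of its strip, assigned to a new hub. If the two ends of a strip intersect and have the same hub, the whole strip lies in that hub, and we treat its vertices as edge columns. This gives a composition in the sense of Section 4. By Theorem 4.3 and Lemma 4.1, $g$ is decomposable. ∎

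## 6 The set covering polyhedron of locally interval matrices

We first prove a covering counterpart of Theorem 5.1. It involves one more building block. A *triangle row* added to a composition is a row $B=\{e_1,e_2,e_3\}$ of three edge columns, for which there are distinct hubs $H_1,H_2,H_3$ such that the rows containing $e_i$ are exactly $B,H_{i+1},H_{i+2}$. Indices are taken modulo 3. A matrix is *connected* if its bipartite row-column incidence graph is connected.

**Lemma 6.1.** *Let $A$ be connected and locally interval, with no equal columns and no row containing another. Then $A$ is circular, or it is a composition with triangle rows added.*

*Proof.* For a column $j$, represent the rows containing $j$ as intervals and order them from left to right. Call this sequence $\mathcal P_j$. Since the intervals share a point and none contains another, we have:

- (a) The members of $\mathcal P_j$ containing any given column form an initial or a final segment of $\mathcal P_j$.
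- (b) For distinct members $R,B,R'$, the row $B$ is between the other two if and only if $B\subseteq R\cup R'$. In that case $R\cap R'\subseteq B$.

By (b), two rows that are consecutive in one sequence are consecutive in every sequence containing both. Join all such pairs to form a graph $\mathcal N$ on the rows. This graph is connected, and each $\mathcal P_j$ is an induced path in it. Call a row *middle* if it is an interior node of some $\mathcal P_j$, and a *hub* otherwise.

Suppose that a middle row $B$ has degree at least three. Let $H_1,B,H_2$ be consecutive in some sequence, and let $H_3$ be a third neighbor. A column of $B\cap H_3$ lies in $H_1$ or $H_2$, say in $H_1$. Then $B\subseteq H_1\cup H_3$. A column of $B\setminus H_1$ now lies in $H_2\cap H_3$, and so $B\subseteq H_2\cup H_3$. No path contains $B$ with three of its neighbors as an induced subgraph. Hence each column of $B$ lies in exactly two of the $H_i$, and every pair occurs.

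We claim that these columns lie in no further row. Otherwise, by symmetry, some $\mathcal P_j$ contains a subpath $R,H_1,B,H_2$. Take $k\in B\cap H_1\cap H_3$. By (a), $k\in R$, so $\mathcal P_k$ contains the subpath $R,H_1,B,H_3$. Applying (a) to both sequences, we see that a column of $H_1\setminus R$ lies in $B$, $H_2$ and $H_3$. This is impossible, and the claim follows. As there are no equal columns, $|B|=3$.

Moreover, each $H_i$ is a hub. Suppose that $H_1$ lies between $R$ and $R'$ in $\mathcal P_j$. These two rows cover $B\cap H_1$, so either one of them is $B$, or they are $H_2$ and $H_3$. In both cases $j\in B$, using (b). But then $H_1$ is an endpoint of $\mathcal P_j$. Thus $B$ is a triangle row, and all other middle rows have degree two.

Suppose that there is no hub. Then $\mathcal N$ is a cycle and the columns are paths on it. Lift these paths periodically to intervals of $\mathbb Z$. By (a), none lies inside another while avoiding both its endpoints. So, when they are sorted lexicographically by their endpoints, both endpoints are nondecreasing. The intervals containing a given integer are therefore consecutive, and $A$ is circular.

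Suppose that there is a hub. Then the middle rows of degree two form paths $R_1,\dots,R_m$ attached to hubs $H_0,H_1$, which may be equal. Let $X=R_1\cup\dots\cup R_m$. For $j\in X$, the path $\mathcal P_j$ is a segment of $H_0,R_1,\dots,R_m,H_1$. Let $E_0$ and $E_1$ consist of the columns whose paths use the first and the last edge of this sequence. They are disjoint if $H_0=H_1$. The same sorting makes $X$ a strip. Every column outside these strips lies in one or two hubs and is an edge column. ∎

The *boolean inequalities* are $Ax\ge\mathbf 1$ and $\mathbf 0\le x\le\mathbf 1$.

**Theorem 6.2.** *If $A$ is circular or locally interval, then the boolean and row family inequalities describe $Q^*(A)$ and form a TDI system.*

*Proof.* Both classes are closed under taking submatrices. In a minimal counterexample, $A$ is therefore connected and no row contains another. There are also no equal columns $j,k$. Indeed, if $c_j\le c_k$, we could delete $k$, substitute $x_j+x_k$ for $x_j$ in a decomposition, and add $(c_k-c_j)x_k$.

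Suppose that $A$ is circular. If a minimal cover had three columns in a row $R$, then a row covered only by the middle one would lie strictly inside $R$. So Lemma 2.2 applies to every row, and Theorem 3.2 gives a contradiction. By Lemma 6.1, $A$ is a composition with triangle rows.

*Step 1: removing the triangle rows.* We use a variant of the replacement of a triangle by a star, familiar from triangle-free 2-matchings [11]. Delete each triangle row $B$ together with its columns. Add four hubs $T,T_1,T_2,T_3$ and nine edge columns, with variables
$$u_i\ \text{ on } T,T_i,\qquad v_i\ \text{ on } T_i,H_i,\qquad w_i\ \text{ on } H_{i+1},H_{i+2}.$$
The result is a composition $\hat A$. Let $\mathcal A$ be the affine space where all new rows are tight, and set $x_{e_i}=u_i+w_i$. On $\mathcal A$ we have
$$u_1+u_2+u_3=1,\qquad v_i=u_{i+1}+u_{i+2},\qquad s_B=w_1+w_2+w_3,$$
and every other row of $A$ has the same slack in both matrices. The solutions of $\hat A$ in $\mathcal A$ are the *lifts* of the solutions of $A$. A lift is obtained by choosing, in each triangle row, an index $i$ with $x_{e_i}\ge1$ and setting $u_i=1$.

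Give $u_i$ and $w_i$ the weight $c_{e_i}$, and $v_i$ the weight zero. Then add $\mathrm{opt}$ times each new row to the weight vector. The resulting gap of $\hat A$ restricts to $g$ on $\mathcal A$.

Call *basic* the variables $u_i,w_i$ and those elementary slacks of $A$ that do not belong to a triangle row or its columns. By Theorem 4.3, on $\mathcal A$ we have
$$g=(\text{a sum of basic functions})+\sum\Phi,\tag{6}$$
where each $\Phi$ is integer at the integer points of $\mathcal A$, and each $2\Phi+1$ is a sum of basic functions. Choose (6) with the fewest row slacks in the sums $2\Phi+1$, and with no term repeated within any one of them.

All terms of (6) are nonnegative at lifts, so they vanish at the lifts of optimal solutions. By Lemma 2.2, no $u_i$ occurs in the first sum.

*Step 2: the form of $\Phi$.* Let $F$ be the set of rows occurring in $2\Phi+1$. For a triangle row $B$, let $J$ and $J'$ index the variables $w_i$ and $u_i$ that occur. Recall that $2\Phi+1$ is odd at every integer point of $\mathcal A$.

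Increasing $w_i$ by one shows that $i\in J$ if and only if exactly one of $H_{i+1},H_{i+2}$ is in $F$. Hence $|J|\in\{0,2\}$. Moving one unit from $u_k$ to $u_i$ and one from $w_i$ to $w_k$ leaves $x$ unchanged. This shows that $J'$ is either $J$ or its complement.

If $F$ is empty, parity allows only complete sums $u_1+u_2+u_3$ to occur. Then $\Phi$ is constant, hence zero, and we discard it. If $R\in F$, then $J'\ne\{1,2,3\}$, since otherwise we could replace $u_1+u_2+u_3+s_R$ by $x(R)$ and save a row slack. So the contribution of $B$ to $2\Phi+1$ is either $\sum_{i\in J}x_{e_i}$ or, for one index $i$,
$$u_i+w_{i+1}+w_{i+2}=s_B+x_{e_i}-2w_i .$$
Consequently $\Phi=\Phi'-\omega$, where $\Phi'$ is a parity cut of $A$ and $\omega$ is a sum of variables $w_i$, at most one from each triangle row.

*Step 3: eliminating the variables $w_i$.* Fix a triangle row $B$. Any two of its columns cover all the rows meeting $B$, so a minimal cover meets $B$ at most twice. By Lemma 2.2, some optimal solution contains two columns of $B$, say $e_1$ and $e_2$. It has two lifts that differ only on $B$, one with $u_1=w_2=1$ and one with $u_2=w_1=1$.

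Each $\Phi$ vanishes at both lifts, and each $\Phi'$ has the same value at both. Hence neither $w_1$ nor $w_2$ occurs in any $\omega$. Substituting into (6) gives
$$g=(\text{an elementary sum of }A)+\sum\Phi'+\sum_B\big(\theta^B_1w_1+\theta^B_2w_2+\theta^B_3w_3\big),$$
with integer coefficients and $\theta^B_1\ge0$. Everything except the last sum depends only on $x$. Comparing lifts therefore yields $\theta^B_1=\theta^B_2=\theta^B_3$, so the last sum is $\sum_B\theta^B_1s_B$. By Lemma 4.1, $g$ is decomposable, which is a contradiction. ∎

## 7 Conclusions

The analogy between packing and covering raised in [16] holds for the structure of the matrices, for the linear descriptions, and for the integer min-max formulas. Quasi-line graphs and locally interval matrices are both defined by a local condition. Both reduce to a circular case and to compositions of strips, with triangle rows as an additional piece on the covering side. In each class, inequalities with two consecutive nonzero coefficients at most suffice to certify every optimum with integer multipliers.

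Several questions remain. We have not shown that the facet-defining inequalities alone form a TDI system, as they do for matchings. Our treatment of circular matrices uses the right-hand side $\mathbf 1$, so it does not settle the case of arbitrary demands studied in [4]. It is also natural to ask for a TDI description of the stable set polytope of general claw-free graphs, where clique family inequalities no longer suffice.

## References

[1] Argiroffo, G. and S. Bianchi, *Row family inequalities for the set covering polyhedron*, Electronic Notes in Discrete Mathematics **36** (2010), 1169–1176.

[2] Bartholdi, J.J., J.B. Orlin and H.D. Ratliff, *Cyclic scheduling via integer programs with circular ones*, Operations Research **28** (1980), 1074–1085.

[3] Bianchi, S., G. Nasini and P. Tolomei, *Some advances on the set covering polyhedron of circulant matrices*, Discrete Applied Mathematics **166** (2014), 59–70.

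[4] Bianchi, S., G. Nasini, P. Tolomei and L.M. Torres, *On dominating set polyhedra of circular interval graphs*, Discrete Mathematics **344** (2021). arXiv:1712.07057.

[5] Chudnovsky, M., A.D. King, M. Plumettaz and P. Seymour, *A local strengthening of Reed's $\omega,\Delta,\chi$ conjecture for quasi-line graphs*, SIAM Journal on Discrete Mathematics **27** (2013), 95–108. arXiv:1109.2112.

[6] Chudnovsky, M. and P. Seymour, *The structure of claw-free graphs*, in: Surveys in Combinatorics 2005, Cambridge University Press (2005), 153–171.

[7] Chvátal, V., *On certain polytopes associated with graphs*, Journal of Combinatorial Theory B **18** (1975), 138–154.

[8] Cunningham, W.H. and A.B. Marsh, *A primal algorithm for optimum matching*, Mathematical Programming Study **8** (1978), 50–72.

[9] Eisenbrand, F., G. Oriolo, G. Stauffer and P. Ventura, *The stable set polytope of quasi-line graphs*, Combinatorica **28** (2008), 45–67.

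[10] Hartvigsen, D. and Y. Li, *Polyhedron of triangle-free simple 2-matchings in subcubic graphs*, Mathematical Programming **138** (2013), 43–82.

[11] Kobayashi, Y., *Weighted triangle-free 2-matching problem with edge-disjoint forbidden triangles*, Mathematical Programming **192** (2022), 675–702. arXiv:1911.06436.

[12] Oriolo, G., *Clique family inequalities for the stable set polytope of quasi-line graphs*, Discrete Applied Mathematics **132** (2003), 185–201.

[13] Oriolo, G., U. Pietropaoli and G. Stauffer, *A new algorithm for the maximum weighted stable set problem in claw-free graphs*, in: Proceedings of IPCO 2008, 77–96.

[14] Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin (2003).

[15] Schrijver, A. and P.D. Seymour, *A proof of total dual integrality of matching polyhedra*, Report ZN 79/77, Mathematisch Centrum, Amsterdam (1977).

[16] Tolomei, P.B. and L.M. Torres, *Generalized minor inequalities for the set covering polyhedron related to circulant matrices*, arXiv:1406.4560 (2014).

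[17] Torres, L.M., *Minor related row family inequalities for the set covering polyhedron of circulant matrices*, Electronic Notes in Discrete Mathematics **50** (2015), 325–330.
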